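# Identification Through Sparsity Without Linearity: Recovering the Individual Factors at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparsity identifies some loading vectors of a linear factor model. We show that it also delivers the factors themselves, and that linearity is not needed. Each outcome is a noisy, unknown, smooth function of an unknown subset of dependent factors, and no outcome has to depend on a single factor. We characterize exactly which factors are identified. An algorithm built from polynomially many convex programs recovers the number of factors and the whole sparsity pattern from logarithmically many periods. It estimates the identified factors at a rate that is minimax optimal up to a logarithm. With a fixed number of factors and enough smoothness, this is the $\sqrt n$ rate of the linear model.

JEL codes: C14, C38, C55

KEYWORDS: identification, nonparametric factor models, sparsity, local factors, minimax rates

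## 1 Introduction

Applied researchers want to name the factors they estimate and use them as economic time series. The obstacle is that the factors can be mixed without changing the fit. Freyaldenhoven (2025) shows that local factors, which leave part of the cross-section untouched, remove some of this ambiguity: an $\ell_1$-rotation recovers their loading vectors.

That paper leaves two questions open. How can one tell from the data which objects are identified? And when can the factor realizations be recovered? There is also a third question. Sparsity is an exclusion restriction, which makes sense without any functional form, while rotation needs a finite-dimensional loading space. Is sparsity still useful when there is no such space?

We answer all three questions in a panel of $n$ outcomes and $T$ periods. Each outcome is an unknown function, with $q$ derivatives, of an unknown set of at most $s$ factors.

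Our first results describe the identified set. Call the set of outcomes that a factor affects its active set. A factor is identified, up to a monotone change of units, if and only if its active set is contained in no other. If the factors are independent, it is identified if and only if its active set equals no other.

Our main result, Theorem 3, is an estimator. It recovers the number of factors and every active set exactly, and estimates each factor of the first kind with error of order

$$m^{-1/2}+\left(\frac{\log (nT)}{T}\right)^{q/s}.$$

Here $m$ counts the outcomes that respond similarly to a given one. It is proportional to $n$ when the number of factors is fixed. The number of factors does not otherwise enter, and it may be exponentially large in $T$. Theorem 4 shows that the rate is optimal apart from the logarithm. Since the active sets are recovered, the procedure also reports which of its estimates can be interpreted.

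Estimation theory for unknown sparsity patterns is mostly linear or generalized linear. Bing et al. (2020) and Cui et al. (2026) obtain sharp results using anchors, that is, outcomes that load on one factor only. Lee et al. (2026) use data from several environments instead. In nonlinear models, Moran et al. (2022) prove identification from anchors, Kim and Zhou (2026) give guarantees for recovering the pattern by clique search, and Feng (2023) estimates the common component. Lyu et al. (2022) give a finite-sample analysis for two known groups. To our knowledge, Theorem 3 is the first convergence rate for individual factors in a nonparametric model without anchors, known groups or auxiliary data.

The population conditions have close antecedents. For a known pattern and linear indices, the containment condition is due to Chen et al. (2020) and Leeb (2021), and the role of distinct active sets appears in Cui and Xu (2025); see also Ng et al. (2023). Nonlinear or discrete versions of the containment condition are in Kivva et al. (2021), Zheng et al. (2022) and Matthes et al. (2026). Yao et al. (2024) identify the factors shared by known groups, Zheng et al. (2026) study unknown patterns, and triangular indeterminacies arise in Lachapelle et al. (2024). Section 4 gives the exact version for large nonlinear panels, which is the target of our estimator.

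Section 2 sets up the model and Section 3 gives intuition. Section 4 derives the identified set. Section 5 constructs candidate factors, and Section 6 combines them into our main result. Section 7 proves optimality. Auxiliary lemmata are in the Appendix.

## 2 Preliminaries

We observe

$$X_{it}=g_i(F_t)+e_{it},\qquad g_i(f)\text{ depends only on }f_{S_i}=(f_k)_{k\in S_i}. \tag{1}$$

The number of factors $r$, the factors $F_t\in\mathbb R^r$, the responses $g_i$ and the sets $S_i\subseteq\{1,\dots,r\}$ are all unknown. The linear model is $g_i(f)=\lambda_i'f$. We index outcomes by $i,j$, factors by $k,l$, and dates by $t,t'$. Outcomes with the same $S_i$ form a group.

The active set of factor $k$ is $\mathcal A_k=\{i:k\in S_i\}$, assumed nonempty. For a nonempty set $J$ of outcomes, let $S_J=\bigcap_{j\in J}S_j$. The factors that affect every outcome affected by $k$ are

$$U_k=\{l:\mathcal A_l\supseteq \mathcal A_k\}=S_{\mathcal A_k}.$$

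For a vector, $|x|$ is the largest absolute entry, and an empty maximum is zero. For a time series $v$, let $\|v\|_T^2=T^{-1}\sum_{t=1}^Tv_t^2$ and $\|v\|_\infty=\max_{1\le t\le T}|v_t|$. For a function $u$ on $[0,1]^r$, we write $u(F)$ for the series $u(F_t)$, $\|u\|_2$ for its Lebesgue $L^2$-norm, and $\|u\|_\infty$ for its supremum norm.

Fix an integer $q\ge2$. A function is *$M$-smooth* if its partial derivatives of orders $0,\dots,q$ are bounded by $M$, those of order $q$ in the weak sense. Let $\mathcal C(S,M)$ be the set of $M$-smooth functions on $[0,1]^r$ that depend only on $f_S$.

## 3 Intuition

### 3.1 A Stylized Example

Suppose each firm responds in its own nonlinear way to a global factor, the factor of its region, and the factor of its industry. We observe neither regions nor industries, and every firm mixes three factors. Two observations let us separate them.

1. **Observation 1: The neighbors of an outcome reveal exactly its factors.** Firms whose responses resemble that of a northern manufacturer depend on the same three factors. Averaging very similar firms removes the noise. The differences among moderately similar firms then determine all three factors, in unknown coordinates.

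2. **Observation 2: What several groups can all reproduce depends only on the factors they share.** A series that can be computed both from northern manufacturers and from northern retailers is a function of the global and northern factors. A series that every group can compute is a function of the global factor.

The global factor is thus identified. The northern factor can still be contaminated by the global one, unless the two are independent.

### 3.2 Connection to Existing Rotation Criteria

A sparse rotation looks for loading vectors that touch as few outcomes as possible. We look for time series that as many outcomes as possible can reproduce. In the linear model the first search finds the loadings of the smallest active sets, and the second finds the realizations of the largest. Only the second can be posed without a loading space.

Because the cross-section removes the noise, the time dimension is needed only for interpolation. This is why the rate involves $T^{-q/s}$, although a single response can be estimated only at rate $T^{-q/(2q+s)}$ even with observed factors (Stone 1982).

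## 4 The Identified Set

In this section the outcomes form a probability space with measure $\mu$, and each $\mathcal A_k$ has positive measure. Sets of outcomes are compared up to null sets, and groups of measure zero are ignored. The factors range over a product $\mathcal D$ of $r$ nondegenerate intervals. The responses are continuous in $f$, and $g_i$ and $S_i$ are measurable in $i$.

**Assumption 1.** *For all $f,f'\in\mathcal D$, $\ \mu\{i: f_{S_i}\ne f'_{S_i}\text{ and }g_i(f)=g_i(f')\}=0$.*

In words, the effects of a given move in the factors cancel for only a negligible share of the exposed outcomes. In the linear model this holds if the nonzero loadings have a joint density in each group. It is a strong form of the limit on collinearity in Freyaldenhoven (2025).

**Definition 1.** *A homeomorphism $h$ from $\mathcal D$ onto a product of $r$ intervals is admissible if the responses $g_i\circ h^{-1}$ satisfy (1) and Assumption 1 for some sets $\tilde S_i$, with active sets of positive measure. Factor $k$ is identified if every admissible $h$ has a coordinate that is a strictly monotone function of $f_k$.*

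### 4.1 Dependent Factors

**Theorem 1.** *Suppose Assumption 1 holds. A homeomorphism $h$ is admissible if and only if, after a permutation of its coordinates, $h_k$ and $(h^{-1})_k$ depend only on the coordinates in $U_k$, for every $k$. The active sets are then unchanged.*

*Proof.* Call a pair $(S,\tilde S)$ *matched* if, for all $f,f'$,

$$f_S=f'_S\iff h(f)_{\tilde S}=h(f')_{\tilde S}.$$

Each $S_i$ is the union of the sets $U_k$, $k\in S_i$. If $h$ has the stated form, $(S_i,S_i)$ is therefore matched, and $h$ is admissible with $\tilde S_i=S_i$.

Conversely, let $h$ be admissible. Let $(S^a,\tilde S^a)$, $a=1,\dots,N$, be the values that $(S_i,\tilde S_i)$ takes with positive measure. Each is matched. Indeed, given $f,f'$, both sides of the equivalence are equivalent to $g_i(f)=g_i(f')$ for almost every outcome with that value.

If $(S,\tilde S)$ and $(S',\tilde S')$ are matched, so is $(S\cap S',\tilde S\cap\tilde S')$. To see this, let $f,f'$ agree on $S\cap S'$, and take $f''$ that agrees with $f$ on $S$ and with $f'$ on $S'$. Then $h(f)$, $h(f'')$ and $h(f')$ agree on $\tilde S\cap\tilde S'$. The other direction is symmetric.

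Matched sets have equal size. Fixing the coordinates outside $S$ makes $f_S\mapsto h(f)_{\tilde S}$ a continuous injection, so $|S|\le|\tilde S|$ by invariance of domain, and symmetrically.

All intersections of the $S^a$ thus have the same sizes as the corresponding intersections of the $\tilde S^a$. By inclusion–exclusion, one permutation gives $\tilde S^a=S^a$ for all $a$. The active sets then agree. Finally, $U_k$ is an intersection of sets $S^a$, so $(U_k,U_k)$ is matched. □

**Corollary 1.** *Under Assumption 1, factor $k$ is identified if and only if $\mathcal A_k$ is contained in no other active set.*

*Proof.* If $U_k=\{k\}$, then $h_k$ is a continuous injective function of $f_k$. If $l\in U_k\setminus\{k\}$, add a small smooth bump function of $(f_k,f_l)$ to $f_k$ and leave the other coordinates alone. This map is admissible, and none of its coordinates is a function of $f_k$ alone. □

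**Corollary 2.** *In the linear model under Assumption 1, with $\mathcal D=\mathbb R^r$ and $h$ linear, factor $k$ is identified up to scale if and only if $\mathcal A_k$ is contained in no other active set. Its loading vector is identified up to scale if and only if $\mathcal A_k$ contains no other active set.*

*Proof.* The matrices with $H_{kl}=0$ unless $\mathcal A_k\subseteq\mathcal A_l$ form an algebra. By Theorem 1, its invertible members are the admissible matrices, up to permutation. The new factors are $HF_t$ and the new loadings are $\Lambda H^{-1}$, which gives sufficiency. If $\mathcal A_k\subseteq\mathcal A_l$ with $k\ne l$, replace $F_k$ by $F_k+F_l$ and $\lambda_{\bullet l}$ by $\lambda_{\bullet l}-\lambda_{\bullet k}$. This gives necessity. □

In particular, recovering a factor does not require knowing all loading vectors. A single global factor among local ones is identified, although its loadings are not.

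### 4.2 Independent Factors

Independence alone does not identify a nonlinear factor model (Hyvärinen and Pajunen 1999). Together with any difference in active sets, it does.

**Theorem 2.** *Suppose Assumption 1 holds, and $F_t$ has independent coordinates with distribution functions $G_k$ that are continuous and strictly increasing on their intervals. Restrict attention to maps $h$ for which $h(F_t)$ has independent coordinates. Then factor $k$ is identified if and only if no other factor has the same active set.*

*Proof.* Sufficiency uses the conditional rank argument of Rosenblatt (1952) and Matzkin (2003). Let $W=U_k\setminus\{k\}$. Since $\mathcal A_k$ is not shared, $U_l\subseteq W$ for all $l\in W$. By Theorem 1, $h_W$ is a homeomorphism of $f_W$, and $h_k(f_W,\cdot)$ is strictly monotone. Its direction does not depend on $f_W$, by connectedness. Say it is increasing.

Both $F_{kt}$ and $h_k(F_t)$ are independent of $F_{Wt}$. If $\tilde G_k$ is the distribution function of $h_k(F_t)$, it follows that $\tilde G_k(h_k(f_W,\cdot))=G_k$ for almost all $f_W$. Since $h(F_t)$ has full support, $\tilde G_k$ is strictly increasing. By continuity, $h_k$ does not depend on $f_W$.

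For necessity, suppose $\mathcal A_l=\mathcal A_k$ with $l\neq k$. The pair $(G_k(F_{kt}),G_l(F_{lt}))$ is uniform on the unit square. Rotate each circle about the center by an angle that is continuous in the radius, equals $\pi/4$ for small radii, and vanishes beyond radius $1/4$. Then transform back. This map is admissible, preserves the law of $F_t$, and mixes the two factors. □

## 5 Constructing Candidate Factors

We return to $n$ outcomes with fixed responses. The dates are $t=1-T_0,\dots,T$, with $T_0\le T$. The first $T_0$ dates are used only to match outcomes. Let $\ell=\log(nT)$; it will suffice to take $T_0$ of order $\ell$.

**Assumption 2.** *For a constant $L\ge1$:*

*(a) $F_t\in[0,1]^r$. Given past factors, any $2s$ or fewer coordinates of $F_t$ have a joint density between $1/L$ and $L$.*

*(b) Given all factors and past errors, $\mathbb E\exp(w'e_t)\le\exp(L^2w'w/2)$ for all $w\in\mathbb R^n$.*

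The factors may be mutually dependent, serially dependent and nonstationary. The errors may be heteroskedastic and weakly dependent across outcomes. Conditionally independent binary outcomes are covered.

**Assumption 3.** *There are $\gamma,\kappa>0$ and $\epsilon_0\ge0$ such that, for every $i$:*

*(a) $|S_i|\le s$ and $g_i\in\mathcal C(S_i,L)$.*

*(b) For each $k\in S_i$, $|g_i(f)-g_i(f')|\ge\gamma$ for some $f,f'$ that differ only in coordinate $k$.*

*(c) For all $f,f'$, some $j$ with $\|g_j-g_i\|_\infty\le\gamma/8$ has $|g_j(f)-g_j(f')|\ge\kappa|f_{S_i}-f'_{S_i}|$.*

*(d) At least $m$ outcomes $j$ have $\|g_j-g_i\|_\infty\le\epsilon_0$.*

Part (b) is the nonlinear form of the lower bound on nonzero loadings in Freyaldenhoven (2025). It gives

$$\|g_i-g_j\|_\infty<\gamma/2\ \Longrightarrow\ S_i=S_j. \tag{2}$$

Part (c) is a quantitative version of Assumption 1. In part (d), $\epsilon_0$ has to be small but does not have to shrink with the sample. Both parts hold under random sampling of outcomes.

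**Proposition 1.** *Fix $r$. Draw the outcomes independently from a population on $\mathcal D=[0,1]^r$ that satisfies Assumptions 1 and 3(a)–(b), and in which $\mu\{i:w_{S_i}\neq0,\ \nabla g_i(f)'w=0\}=0$ for all $f,w$. There is $\kappa>0$ such that, for every $\epsilon_0>0$, Assumption 3 holds with $m\asymp n$ with probability tending to one.*

*Proof.* By Lemma 1, the law of $g_i$ has compact support in $C^1$. Cover the support by finitely many open supremum-norm balls of radius $\gamma/16$ centered in it. Each ball has positive probability and, by (2), a single set $S$.

Fix a ball. Consider triples $(f,w,x)$ with $w$ supported on $S$, $|w|=1$, $x\ge0$, and $f,f+xw\in\mathcal D$. For each triple, the difference quotient $\int_0^1\nabla g(f+\theta xw)'w\,d\theta$ is nonzero for almost every $g$ in the ball. The triples form a compact set. Hence there are finitely many support points in the ball whose largest absolute quotient exceeds some $2\kappa>0$ at every triple.

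With probability tending to one, the sample contains a response in a small $C^1$-neighborhood of each of these points, which gives (c). For (d), cover the support by finitely many balls of radius $\epsilon_0/2$ centered in it and apply the law of large numbers. □

From now on, $c$ and $C$ are positive constants that depend only on $(s,q,L,\gamma,\kappa)$. Let

$$\eta=\epsilon_0+\sqrt{\ell/\min(m,T_0)},\qquad \delta(d)=m^{-1/2}+(\ell/T)^{q/d}.$$

We write $o(1)$ for a bound that depends only on those constants and $\eta$, and tends to zero with $\eta$. In Sections 5 and 6, $\eta$ is below a sufficiently small constant.

### 5.1 Averaging Similar Outcomes

Our first step adapts the neighborhood smoothing of Zhang et al. (2017). Let $\langle\cdot,\cdot\rangle_{T_0}$ be the average product over the first $T_0$ dates, and let a bar with subscript $\mathcal P$ denote an average over the outcomes in $\mathcal P$. By Lemma 1, we can fix $\rho>0$ such that every $u\in\mathcal C(S,2L)$ with $|S|\le s$ and $\|u\|_\infty\le2\rho$ is $(\kappa/2)$-Lipschitz.

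**Algorithm 1.** *For each outcome $i$:*

1. *Compute $\Gamma(i,j)=\max_{|\mathcal P|=m}|\langle X_i-X_j,\bar X_{\mathcal P}\rangle_{T_0}|$ for all $j$, by sorting.*
2. *Let $\mathcal P_i$ contain the $m$ outcomes with the smallest $\Gamma(i,j)$, and set $Y_i=\bar X_{\mathcal P_i}$ on dates $1,\dots,T$.*
3. *Among the series $Y_j$ with $\|Y_j-Y_i\|_\infty\le\gamma/4$, greedily choose a maximal set that is $\rho$-separated in $\|\cdot\|_\infty$. Stack these into a vector series $Z_{it}$.*

**Proposition 2.** *Suppose Assumptions 2 and 3 hold. With probability at least $1-1/(nT)$, the conclusions of Lemma 2 hold, as does the following for every $i$. The vector $Z_{it}$ has at most $C$ coordinates. There is a map $\Phi_i$ with coordinates in $\mathcal C(S_i,L)$ such that*

$$|\Phi_i(f)-\Phi_i(f')|\ge\tfrac\kappa2|f_{S_i}-f'_{S_i}|, \tag{3}$$

*and each coordinate of $Z_i-\Phi_i(F)$ is at most $C/\sqrt m$ in $\|\cdot\|_T$ and at most $C\sqrt{\ell/m}$ in $\|\cdot\|_\infty$.*

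*Proof.* We use a standard bound: if $\xi\in\mathbb R^N$ satisfies $\mathbb Ee^{w'\xi}\le e^{\sigma^2w'w/2}$ for all $w$, its Euclidean length is at most $C\sigma\sqrt{N+x}$ with probability $1-e^{-x}$. Given the factors, this applies to the series $\bar e_{\mathcal P}$ with $\sigma=L/\sqrt m$. Union bounds over outcomes and over at most $n^m$ sets give, with probability $1-1/(4nT)$,

$$\|e_i\|_{T_0}\le C,\qquad |\langle e_i,g_j(F)\rangle_{T_0}|\le C\sqrt{\ell/T_0},\qquad \|\bar e_{\mathcal P}\|_{T_0}\le C\sqrt{1/m+\ell/T_0}.$$

Therefore

$$\Gamma(i,j)=\max_{|\mathcal P|=m}|\langle g_i(F)-g_j(F),\bar g_{\mathcal P}(F)\rangle_{T_0}|+o(1).$$

By Assumption 3(d), $\Gamma(i,j)=o(1)$ for at least $m$ outcomes $j$, and hence for all $j\in\mathcal P_i$. Now take for $\mathcal P$ first the $m$ outcomes that Assumption 3(d) provides for $i$, and then those for $j$. Subtracting gives

$$2\Gamma(i,j)\ge\|g_i(F)-g_j(F)\|_{T_0}^2-o(1).$$

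For $j\in\mathcal P_i$, Lemmas 2(a) and 1 thus yield $\|g_i-g_j\|_\infty=o(1)$, and (2) yields $S_j=S_i$. So $\bar g_{\mathcal P_i}\in\mathcal C(S_i,L)$ and $\|\bar g_{\mathcal P_i}-g_i\|_\infty=o(1)$.

The sets $\mathcal P_i$ depend only on the first $T_0$ dates. Conditioning on those dates and on all factors gives $\|\bar e_{\mathcal P_i}\|_T\le C/\sqrt m$ and $\|\bar e_{\mathcal P_i}\|_\infty\le C\sqrt{\ell/m}$ for all $i$, with probability $1-1/(4nT)$. By Lemma 2(b),

$$\|Y_i-Y_j\|_\infty=\|g_i-g_j\|_\infty+o(1).$$

The outcomes considered in step 3 therefore all have $S_j=S_i$, and they include those in Assumption 3(c). The chosen ones have $(\rho/2)$-separated responses, so there are at most $C$ of them by Lemma 1. Let $\Phi_i$ stack their functions $\bar g_{\mathcal P_j}$. Every response in Assumption 3(c) is within $2\rho$ of a coordinate of $\Phi_i$. The choice of $\rho$ then gives (3). □

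The rest of the analysis is deterministic on this event.

### 5.2 What Several Groups Can Reproduce

We next look for series that are smooth functions of several signals $Z_i$ at once, in the spirit of Breiman and Friedman (1985).

Let $\mathcal W_i$ be the set of $y\in\mathbb R^T$ for which there are polynomials $P_t$ of degree less than $q$ with

$$P_t(Z_{it})=y_t,\qquad|\partial^\alpha P_t(Z_{it})|\le M,\qquad|\partial^\alpha(P_t-P_{t'})(Z_{it})|\le M|Z_{it}-Z_{it'}|^{q-a}$$

for all $t,t'$ and all multi-indices $\alpha$ of order $a<q$. These constraints are linear. By Whitney's extension theorem (Stein 1970, Chapter VI, Theorem 4), every $y\in\mathcal W_i$ equals $\phi(Z_i)$ for a $CM$-smooth function $\phi$ on the whole space. Conversely, by Taylor's theorem, $\phi(Z_i)\in\mathcal W_i$ for every $(M/C)$-smooth $\phi$.

**Definition 2.** *Let $\mathcal K_i$ be the set of $v\in\mathbb R^T$ such that $\|v-y\|_T\le M/\sqrt m$ and $\|v-y\|_\infty\le M\sqrt{\ell/m}$ for some $y\in\mathcal W_i$. For a nonempty set $J$ of outcomes, let $\mathcal K_J=\bigcap_{j\in J}\mathcal K_j$. Let $s_J$ be the least $d\ge1$ such that $S_J$ is an intersection of one or more sets $S_j$ with $j\in J$ and $|S_j|\le d$.*

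The sets $\mathcal K_J$ are convex, and $s_J\le s$.

**Proposition 3.** *Fix a sufficiently large constant $M$. For every nonempty $J$:*

*(a) The series $F_k$ belongs to $\mathcal K_J$ for all $k\in S_J$.*

*(b) For each $v\in\mathcal K_J$ there is $h\in\mathcal C(S_J,C)$ with $\|v-h(F)\|_T\le C\delta(s_J)$ and $\|v-h(F)\|_\infty=o(1)$.*

*Proof.* (a) Let $j\in J$. By (3) and Lemma 3, there is a $C$-smooth $\psi$ with $\psi(\Phi_j(f))=f_k$. Take $y=\psi(Z_j)$ and use the error bounds in Proposition 2.

(b) For each $j\in J$, compose the Whitney extension with $\Phi_j$. This gives $u_j\in\mathcal C(S_j,C)$ with

$$\|v-u_j(F)\|_T\le C/\sqrt m,\qquad\|v-u_j(F)\|_\infty=o(1).$$

Choose $p\le s+1$ outcomes in $J$, labeled $1,\dots,p$, with $|S_j|\le s_J$ and $\bigcap_{j\le p}S_j=S_J$. This is possible because, after the first, one outcome suffices to remove each superfluous factor. By Lemma 2(a), $\|u_1-u_j\|_2\le C\delta(s_J)$ for $j\le p$.

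Let $E_S$ integrate out the coordinates outside $S$ with respect to Lebesgue measure. These operators are orthogonal projections, and $E_SE_{S'}=E_{S\cap S'}$. Set $h=E_{S_J}u_1\in\mathcal C(S_J,C)$. Telescoping, and using $E_{S_j}u_j=u_j$, we get

$$\|u_1-h\|_2\le\sum_{j\le p}\|u_1-E_{S_j}u_1\|_2\le\sum_{j\le p}\|u_1-u_j\|_2\le C\delta(s_J).$$

Lemma 2(a) converts this into the bound in $\|\cdot\|_T$, and Lemma 1 gives the uniform bound. □

## 6 Combining the Candidates

Let $\varepsilon>0$ be a small constant, fixed in the proof of Theorem 3, and let $\eta$ be small given $\varepsilon$. We first reduce $\mathcal K_J$ to a finite set $\mathcal N_J\subseteq\mathcal K_J$ that approximates each member within $\varepsilon$ in $\|\cdot\|_\infty$.

Fix $j\in J$. Members of $\mathcal K_J$ satisfy $|v_t|\le C$ and $|v_t-v_{t'}|\le C|Z_{jt}-Z_{jt'}|+o(1)$. Greedily choose landmark dates such that every $Z_{jt}$ is within $\varepsilon/(6C)$ of its value at a landmark. Divide $[-C,C]$ into intervals of length at most $\varepsilon/3$. For each assignment of intervals to landmarks, keep one $v\in\mathcal K_J$ with values in those intervals, if there is one. This produces $\mathcal N_J$ from a bounded number of convex feasibility problems.

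Define two distances between dates,

$$D_J(t,t')=\max_{v\in\mathcal N_J}|v_t-v_{t'}|,\qquad\Delta_S(t,t')=\max_{k\in S}|F_{kt}-F_{kt'}|.$$

The first is observable and the second is not. By Proposition 3, for a constant $C_1\ge1$ that does not depend on $\varepsilon$,

$$\Delta_{S_J}-2\varepsilon\le D_J\le C_1\Delta_{S_J}+\varepsilon. \tag{4}$$

Say that a distance $D$ *controls* $J$ if $D_J\le C_1D+3C_1\varepsilon$ at all pairs of dates. By (4), this holds whenever $D\ge\Delta_{S_J}-2\varepsilon$.

**Algorithm 2.** *Given the output of Algorithm 1:*

1. *For each $J$ with $1\le|J|\le s$, form the set $\{i:D_{\{i\}}\text{ controls }J\}$. Let $\mathfrak A$ be the collection of distinct sets obtained.*
2. *For each $A\in\mathfrak A$, consider lists $(v^1,A^1),\dots,(v^p,A^p)$ with $0\le p\le s$, $A\subseteq A^a\in\mathfrak A$ and $v^a\in\mathcal N_{A^a}$, such that $\max_a|v^a_t-v^a_{t'}|$ controls $A$. Among the shortest lists, pick one that maximizes $\sum_a|A^a|$.*
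3. *From the list picked for $A$, report each $v^a$ with $A^a=A$ as an estimated factor with active set $A$.*

Write $s_k=s_{\mathcal A_k}$.

**Theorem 3.** *There are positive constants $\eta_0,c,C$ and tuning constants, all depending only on $(s,q,L,\gamma,\kappa)$, such that the following holds. Suppose Assumptions 2 and 3 hold and $\eta\le\eta_0$. Then, with probability at least $1-1/(nT)$:*

*(a) Algorithm 2 reports exactly $r$ factors. After relabeling, their reported active sets are $\mathcal A_1,\dots,\mathcal A_r$.*

*(b) For every $k$ there is $h_k\in\mathcal C(U_k,C)$ such that*

$$\|\hat F_k-h_k(F)\|_T\le C\left\{m^{-1/2}+(\ell/T)^{q/s_k}\right\}. \tag{5}$$

*(c) If $B$ is the set of factors with a given active set, and $f,f'$ differ only on $B$, then $|h_B(f)-h_B(f')|\ge c|f_B-f'_B|$.*

*(d) The procedure uses polynomially many arithmetic operations and at most $Cn^s$ feasibility problems of polynomial size, with linear and convex quadratic constraints.*

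*Proof.* **Step 1: The collection $\mathfrak A$.** We claim that $D_{\{i\}}$ controls $J$ exactly when $S_i\supseteq S_J$. Sufficiency follows from (4). If $k\in S_J\setminus S_i$, Lemma 2(b) provides two dates with $\Delta_{S_i}=o(1)$ and $\Delta_{\{k\}}\ge1-o(1)$. Control would then give $1-2\varepsilon\le4C_1\varepsilon+o(1)$, which is false for small $\varepsilon$.

So $\mathfrak A$ consists of the sets $\{i:S_i\supseteq S_J\}$. It contains every $\mathcal A_k$. To see this, take one outcome in $\mathcal A_k$. For each of its at most $s-1$ factors outside $U_k$, add an outcome in $\mathcal A_k$ that this factor does not affect. The resulting $J$ has $S_J=U_k$, and $\{i:S_i\supseteq U_k\}=\mathcal A_k$.

**Step 2: A feasible list.** Fix $A\in\mathfrak A$, and let $V=S_A=\{k:\mathcal A_k\supseteq A\}$. For each $k\in V$, Proposition 3(a) gives a member of $\mathcal N_{\mathcal A_k}$ within $\varepsilon$ of $F_k$. The resulting distance is at least $\Delta_V-2\varepsilon$, so it controls $A$. There is thus a feasible list of length $|V|$ with objective $\sum_{k\in V}|\mathcal A_k|$. If $V$ is empty, the empty list is picked and nothing is reported. Assume from now on that it is not.

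**Step 3: Every feasible list embeds the factors in $V$.** Given a feasible list, take $h^a\in\mathcal C(S_{A^a},C)$ from Proposition 3(b). Since $S_{A^a}\subseteq V$, the map $h=(h^a)_{a\le p}$ is a function on $[0,1]^V$. Control, (4) and Lemma 2(b) give

$$|f-f'|\le C_1|h(f)-h(f')|+6C_1\varepsilon\qquad\text{for all }f,f'\in[0,1]^V.$$

For small $\varepsilon$, the ratio $|h(f)-h(f')|/|f-f'|$ is therefore at least $1/(2C_1)$ when $|f-f'|\ge\sqrt\varepsilon$.

For a shorter segment, take a parallel segment of length $\sqrt\varepsilon$ in the cube, within $2\sqrt\varepsilon$ of $f$. The derivative of $h$ is Lipschitz, so the two difference quotients differ by at most $C\sqrt\varepsilon$, where $C$ does not depend on $\varepsilon$. Fixing $\varepsilon$ small enough gives

$$|h(f)-h(f')|\ge|f-f'|/(4C_1)\qquad\text{for all }f,f'\in[0,1]^V. \tag{6}$$

**Step 4: The optimal list.** By (6), the Jacobian of $h$ at the center of the cube has rank $|V|$. Hence $p\ge|V|$, and by Step 2 the shortest lists have $p=|V|$.

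For the list picked, the Jacobian is square and nonsingular, so some term in its determinant is nonzero. We can therefore index the list by $k\in V$ such that $h^k$ depends on $f_k$. This forces $k\in S_{A^k}$, that is, $A^k\subseteq\mathcal A_k$. But by Step 2 the objective is at least $\sum_{k\in V}|\mathcal A_k|$. Hence $A^k=\mathcal A_k$ for all $k\in V$.

The series reported for $A$ thus correspond one to one to the factors in $B=\{k:\mathcal A_k=A\}$, which proves (a). Set $h_k=h^k$ for $k\in B$. Since $S_{\mathcal A_k}=U_k$, Proposition 3(b) gives (b).

If $l\in V\setminus B$, then $\mathcal A_l$ strictly contains $A$. So $U_l$ is disjoint from $B$, and $h^l$ does not depend on $f_B$. Now (6) gives (c).

Finally, we construct at most $Cn^s$ sets $\mathcal N_J$, each from boundedly many problems with $O(nT)$ variables and $O(nT^2)$ constraints. There are polynomially many lists to compare. This proves (d). □

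**Corollary 3.** *On the event of Theorem 3, suppose $\mathcal A_k$ is contained in no other active set. Then $h_k$ is a monotone function of $f_k$ with $c\le|h_k'|\le C$, and there is a $C$-smooth $\varphi$ with*

$$\|F_k-\varphi(\hat F_k)\|_T\le C\delta(s_k).$$

*In the setting of Proposition 1, this error is $O_p(n^{-1/2})$ whenever $T\ge\ell\, n^{s_k/(2q)}$ and $\min(n,T_0)/\ell$ is large enough.*

*Proof.* Here $U_k=B=\{k\}$. Apply Theorem 3(b)–(c), and invert $h_k$ by Lemma 3. □

For $T\asymp n$, the $\sqrt n$ rate thus needs only $q>s_k/2$. It is the rate that Bai (2003) obtains for a rotation of the factors in the linear model.

**Remark 1.** By Theorem 3(a), all inclusions among active sets are recovered. Corollaries 1 and 2 and Theorem 2 then say which factors are identified and, in the linear model, which loading vectors. Under our assumptions, this answers the question in Remark 6 of Freyaldenhoven (2025).

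**Remark 2.** The exponent in (5) depends on $s_k$, which the algorithm does not need to know. Outcomes that respond to many factors do not slow the rate if sparser outcomes suffice to isolate $U_k$.

It remains to estimate the factors that are identified only through independence. Let $W=U_k\setminus\{k\}$ and $\chi(x)=\min(1,x_+)$. For a bandwidth $b$, define the conditional rank

$$\hat R_{kt}=\frac{\sum_{t'}K_{tt'}\,\chi\big((\hat F_{kt}-\hat F_{kt'})/b\big)}{\sum_{t'}K_{tt'}},\qquad K_{tt'}=\big(1-|\hat F_{Wt}-\hat F_{Wt'}|/b\big)_+ .$$

**Corollary 4.** *On the event of Theorem 3, suppose no other factor has active set $\mathcal A_k$. Suppose the empirical law of $(F_{kt},F_{Wt})$ is within 1-Wasserstein distance $\omega$ of a product law $\nu$ with density between $1/L$ and $L$. Let $G_k$ be the first marginal distribution function of $\nu$, and set $b=(\delta(s)+\omega)^{1/(s+1)}$. Then, possibly after replacing $\hat R_k$ by $1-\hat R_k$,*

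$$\frac1T\sum_t|\hat R_{kt}-G_k(F_{kt})|\le Cb.$$

*Proof.* We may assume $b\le1$. By Theorem 3(c), $|\partial h_k/\partial f_k|\ge c$. Suppose the derivative is positive; the other case is symmetric. Applying Theorem 3(c) to the active sets of the factors in $W$, from largest to smallest, gives $|f_W-f'_W|\le C|h_W(f)-h_W(f')|$.

Divide the numerator and denominator of $\hat R_{kt}$ by $T$. Replace $\hat F$ by $h(F)$, and replace the average over $t'$ by an integral over $f'\sim\nu$. Both summands are $(C/b)$-Lipschitz, so each expression changes by at most

$$C\big(|\hat F_{U_k,t}-h_{U_k}(F_t)|+\delta(s)+\omega\big)/b.$$

The new denominator is at least $cb^{s-1}$, and $\hat R_{kt}\in[0,1]$. On average over $t$, the ratio therefore changes by at most $C(\delta(s)+\omega)/b^s=Cb$.

In the integrals, only points with $|f'_W-F_{Wt}|\le Cb$ receive weight. For these points the factor $\chi$ equals $\mathbf 1\{f'_k\le F_{kt}\}$ unless $|f'_k-F_{kt}|\le Cb$. Since $\nu$ is a product, the new ratio is $G_k(F_{kt})+O(b)$. □

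If the factor process is stationary and ergodic with independent coordinates, the Wasserstein distance tends to zero. Every factor identified in Theorem 2 is then consistently estimated. We do not claim that this last rate is optimal.

## 7 Optimality

Fix $M_0>0$, and let $\mathcal H$ be the set of $M_0$-smooth functions on $[-M_0,M_0]$. For large $M_0$, Corollary 3 bounds the loss below from above.

**Theorem 4.** *Let $s,q\ge2$. There is $c>0$, depending on $s,q,M_0$, such that the following holds for all $m\ge1$ and all large $T$, with $n=2(s+1)m$. For every estimator $\hat F_1\in[-M_0,M_0]^T$, even one that knows the active sets, there is a model in which*

$$\mathbb P\Big(\inf_{\varphi\in\mathcal H}\|F_1-\varphi(\hat F_1)\|_T\ge c\,(m^{-1/2}+T^{-q/s})\Big)\ge\tfrac12 .$$

*The model has $U_1=\{1\}$ and $s_1=s$. It satisfies Assumptions 2 and 3 with $L=s+2$, $\gamma=1$, $\kappa=1/32$ and $\epsilon_0=0$.*

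*Proof.* **The models.** Let $F_t=(x_t,y_t,z_t)$ be i.i.d. uniform on $[0,1]\times[0,1]^{s-1}\times[0,1]^{s-1}$, and let the errors be i.i.d. standard normal.

Divide $[0,1]^s$ into cells $Q$ of side $1/N$, where $N=\lceil T^{1/s}\rceil$. Let $\psi_Q$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside $Q$, and equal to one on the concentric cube of side $1/(2N)$. For $\xi_Q,\zeta_Q\in[-1,1]$, define

$$\alpha(x,y)=x+\tau\sum_Q\xi_Q\psi_Q(x,y),\qquad\beta(x,z)=x+\tau\sum_Q\zeta_Q\psi_Q(x,z),\qquad\tau=c_1N^{-q}.$$

Choose $c_1$ so small that $\alpha-x$ and $\beta-x$ are $1/(2s)$-smooth and $\tau\le1/(16N)$. The maps $(x,y)\mapsto(\alpha,y)$ and $(x,z)\mapsto(\beta,z)$ then preserve each cell and shrink distances by at most one half.

For $w\in[0,1]^s$, let $\pi_0(w)=\sum_aw_a$ and $\pi_j(w)=\pi_0(w)+w_j/8$ for $j=1,\dots,s$. The responses are $m$ copies of each of $\pi_j(\alpha,y)$ and $\pi_j(\beta,z)$, for $j=0,\dots,s$. Assumption 3(b) holds at the vertices of the cube. Assumption 3(c) holds because the $\pi_j$ are within $1/8$ of each other and $\max_j|\pi_j(w)-\pi_j(w')|\ge|w-w'|/16$. The other conditions are immediate.

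Let $\delta_*=\max(m^{-1/2},T^{-q/s})$. We will reveal extra information so that, with probability tending to one, there are at least $cT$ *free* dates in $\{1,\dots,T\}$. Given the data and this information, the values $x_t$ at free dates will be independent with densities at most $C/\delta_*$.

**Case 1: $\delta_*=m^{-1/2}$.** Set $\xi=\zeta=0$ and reveal all $y_t,z_t$. The $x_t$ are conditionally independent normals truncated to $[0,1]$, with precision between $n$ and $2n$. Call a date free if the center of its normal lies in $[0,1]$. Its density is then at most $C\sqrt m$. Dates are free independently, each with probability at least $c$.

**Case 2: $\delta_*=T^{-q/s}$.** Draw all $\xi_Q,\zeta_Q$ independently and uniformly. Reveal $(\alpha_t,\beta_t,y_t,z_t)$ at all dates, where $\alpha_t=\alpha(x_t,y_t)$ and $\beta_t=\beta(x_t,z_t)$. This reveals the cells of every date, and the data carry no further information.

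Call a date *isolated* if no other date shares its $(x,y)$-cell or its $(x,z)$-cell. This has probability at least $(1-2/T)^{2T}\ge c$. Changing one date changes the number of isolated dates by at most five. By the bounded differences inequality, at least $cT$ of the dates $1,\dots,T$ are isolated with probability tending to one.

Given the cells, consider for each isolated date the triple formed by $F_t$ and its two coefficients $\xi,\zeta$. These triples are independent of each other and of everything revealed at the remaining dates.

Call an isolated date free if $|\alpha_t-\beta_t|\le\tau$ and both $(\alpha_t,y_t)$ and $(\beta_t,z_t)$ lie in the concentric cubes of side $1/(4N)$. Isolated dates are free independently with probability at least $c$. Indeed, it suffices that $|\xi|,|\zeta|\le1/2$ and that $F_t$ be within $1/(16N)$ of the cell centers.

At a free date both bumps equal one at every value of $x_t$ within $\tau$ of $\alpha_t$ and $\beta_t$. Thus $\alpha_t=x_t+\tau\xi$ and $\beta_t=x_t+\tau\zeta$. So $x_t$ is conditionally uniform on $[\alpha_t-\tau,\alpha_t+\tau]\cap[\beta_t-\tau,\beta_t+\tau]$, an interval of length at least $\tau\ge c\delta_*$.

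**Conclusion.** Condition on the data and the revealed information, with $N_*\ge cT$ free dates. A Euclidean ball of radius $a\sqrt{N_*}$ in $\mathbb R^{N_*}$ has volume at most $(5a)^{N_*}$. Hence, for a small constant $c_2$ and each fixed $\varphi$,

$$\mathbb P\big(\|F_1-\varphi(\hat F_1)\|_T\le2c_2\delta_*\big)\le2^{-N_*}.$$

The class $\mathcal H$ has a uniform $c_2\delta_*$-net with at most $\exp(C\delta_*^{-1/q})\le\exp(CT^{1/s})$ elements (Kolmogorov and Tikhomirov 1959). Since $s\ge2$, a union bound shows that the loss is at least $c_2\delta_*$ with probability tending to one. In Case 2 this holds on average over $(\xi,\zeta)$, and hence for some fixed value. □

## 8 Conclusion

Sparsity identifies individual factors without linearity, anchors or known groups. The inclusions among active sets determine what can be learned, and these inclusions can be recovered from logarithmically many periods. A factor whose active set lies in no other can be estimated at the minimax rate, up to a logarithm. Under independence, every factor with an active set of its own can be estimated consistently.

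Our results are theoretical. They require large groups and factor densities bounded above and below. The constants are large, and the tuning uses the bounds in Assumptions 2 and 3. Data-driven tuning and a distribution theory remain open.

## Appendix: Auxiliary Lemmata

**Lemma 1.** *For fixed $M$, each class $\mathcal C(S,M)$ with $|S|\le2s$ is compact in $C^1$. Uniformly over these classes, covering numbers at a fixed radius are bounded, and $\|u\|_2\to0$ implies $\|u\|_{C^1}\to0$.*

*Proof.* Compactness follows from the Arzelà–Ascoli theorem, since $q\ge2$. A $C^1$-limit of functions with $\|u\|_2\to0$ is zero. Up to relabeling of coordinates there are finitely many classes. □

The next lemma is a version of the norm equivalence for sums of tensor-product spaces in Stone (1994) and Huang (1998). Its point is that the exponent involves the larger of the two dimensions, and not the dimension of their union.

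**Lemma 2.** *Suppose Assumptions 2(a) and 3(a) hold and $\eta$ is small. With probability at least $1-1/(2nT)$, the following holds for all sets $S,S'$, each contained in some $S_i$.*

*(a) Let $d=\max(|S|,|S'|,1)$. For all $M$ and all $u\in\mathcal C(S,M)+\mathcal C(S',M)$,*

$$\|u\|_2\le C\|u(F)\|_T+CM(\ell/T)^{q/d},\qquad\|u(F)\|_T\le C\|u\|_2+CM(\ell/T)^{q/d}.$$

*The same holds on the first $T_0$ dates, with $T_0$ in place of $T$.*

*(b) Every point of $[0,1]^{S\cup S'}$ is within $o(1)$ of $(F_{kt})_{k\in S\cup S'}$ for some $1\le t\le T$.*

*Proof.* There are at most $4^sn^2$ pairs. It suffices to make the failure probability for each at most $e^{-C_2\ell}$, for a large constant $C_2$.

(a) Let $N=\lfloor(c_0T/\ell)^{1/d}\rfloor$ for a small constant $c_0$. Let $\mathcal V$ be the space of piecewise polynomials of degree less than $q$ on $N$ equal subintervals of $[0,1]$. Let $\mathcal V_S$ be its tensor power over the coordinates in $S$, with orthogonal projection $\Pi_S$. In the Legendre basis, the kernel of $\Pi_S$ is at most $(q^2N)^{|S|}$ on the diagonal.

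Since $\mathcal V$ contains the constants, $\Pi_S\Pi_{S'}=\Pi_{S\cap S'}$. The projection onto $\mathcal V_S+\mathcal V_{S'}$ is therefore $\Pi_S+\Pi_{S'}-\Pi_{S\cap S'}$. An orthonormal basis $\phi$ of this sum thus satisfies $\phi(f)'\phi(f)\le R:=2(q^2N)^d$, and has at most $R$ elements.

The matrix Freedman inequality (Tropp 2011) concerns a martingale of symmetric matrices that starts at zero. If the dimension and the norms of the increments are at most $R$, and the predictable quadratic variation has norm at most $\sigma^2$, then the norm of the martingale exceeds $x$ with probability at most $2R\exp\{-x^2/(2\sigma^2+2Rx/3)\}$.

Apply this to the sum of the conditionally centered matrices $\phi(F_t)\phi(F_t)'$. Their conditional means lie between $I/L$ and $LI$, so we may take $\sigma^2=LRT$ and $x=T/(2L)$. The failure probability is at most $2Re^{-cT/R}$, which is small enough if $c_0$ is small.

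Outside this event, $\|u(F)\|_T$ and $\|u\|_2$ are within constant factors on $\mathcal V_S+\mathcal V_{S'}$. By Taylor's theorem on each cell, every $u$ in the statement is uniformly within $CMN^{-q}$ of that space. The triangle inequality proves (a). The argument for $T_0$ is identical.

(b) Use a grid of side $a\asymp(C_3\ell/T)^{1/(2s)}$, with $C_3$ large. Each cell is missed with probability at most $\exp(-Ta^{2s}/L)$, and there are at most $T$ cells. □

**Lemma 3.** *Let $\Phi:[0,1]^d\to\mathbb R^K$ have $M$-smooth coordinates and satisfy $|\Phi(x)-\Phi(x')|\ge a|x-x'|$ with $a>0$. There is $\Psi:\mathbb R^K\to\mathbb R^d$ with $\Psi(\Phi(x))=x$ on $[0,1]^d$, whose coordinates are $M'$-smooth for some $M'$ depending only on $(d,K,q,M,a)$.*

*Proof.* All bounds in this proof depend only on the listed quantities. Extend $\Phi$ to $\mathbb R^d$ by Whitney's theorem. At a point $x_0$ of the cube, the Jacobian of $\Phi$ has a left inverse $H$ of bounded norm. On a ball of fixed radius around $x_0$, the Jacobian of $H\Phi$ is within $1/2$ of the identity. So $H\Phi$ is injective there. By the inverse function theorem, its inverse is defined on a ball of fixed radius around $H\Phi(x_0)$ and has bounded derivatives up to order $q$.

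Define $\Psi_{x_0}(z)=(H\Phi)^{-1}(Hz)$ on a small ball of fixed radius around $\Phi(x_0)$. If $x$ is in the cube and $\Phi(x)$ is in this ball, the lower Lipschitz bound places $x$ in the first ball. Hence $\Psi_{x_0}(\Phi(x))=x$.

A bounded number of these balls, with radii halved, cover $\Phi([0,1]^d)$. Combine the maps $\Psi_{x_0}$ using weights that are supported in the balls, have bounded derivatives, and sum to one on $\Phi([0,1]^d)$. □
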